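\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,mathpazo}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\title{\bf Optimal Groups and Group Rankings\\ under the Shapley Group Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley group value selects a best group of each size in an $n$-person game. We ask how these groups are related to one another. For even $n\geq 6$, any sequence of groups, one of each size, is the sequence of unique optima of some convex game. For every sufficiently large odd $n$ there is exactly one restriction: the best groups of sizes $k$ and $n-k$ cannot be complementary for all $k$. We also determine, for every $n$, the sets of sizes whose complete rankings can be prescribed simultaneously. These results rest on a description of the range of the group value as the set of games whose Hart--Mas-Colell potential is constant-sum. Finally, we show that the players of any monotonic game can be listed so that every initial segment is within a factor $\sqrt n+2$ of the best group of its size, and that this factor is asymptotically optimal.
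\end{abstract}

\section{Introduction}

The Shapley value (Shapley, 1953) is often used to rank the players of a coalitional game. It extends to groups by merging the members of a group into a single player and taking the value of that player. This extension was studied by Marichal, Kojadinovic and Fujimoto (2007) as the Shapley generalized value. Flores, Molina and Tejada (2014), who call it the {\em Shapley group value}, proposed it as the objective of a decision maker who has to select $k$ agents. They observed that the best group of size $k$ need not consist of the $k$ best individuals. Accordingly, they computed a separate ranking for each size, and in their analysis of the 9/11 hijackers the best triple does not contain the best pair.

In this paper we address the question that those rankings suggest: {\em how are the best groups of different sizes related to one another?} If groups were compared by their worths, there would obviously be no relation. The Shapley group value is much more rigid, since its $2^n$ components satisfy $2^{n-1}$ independent linear identities. We show that, for even $n\geq6$, these identities put no restriction at all on the optimal groups. For large odd $n$ they exclude precisely the sequences of unique optima that are closed under complementation. They do restrict the complete rankings, and we find exactly which sets of sizes are affected. We also prove that, in monotonic games, the worst-case loss from requiring the selected groups to be nested is a factor $(1+o(1))\sqrt n$.

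Later work on this value has dealt with the complexity of maximizing it for one fixed size (Becker, D'Angelo and Gilbert, 2020) and with its axiomatic comparison with other group values (K\k{e}pczy\'nski and Skibski, 2025). The closest structural result is due to Marichal and Mathonet (2014). They proved that the Banzhaf counterpart of the group value has rank $2^{n-1}$, and that its kernel consists of the functions invariant under complementation. The same holds here, but our arguments need a description of the range by identities among neighboring groups. The programme of listing all the rankings that a rule can produce goes back to Saari (1989) in voting theory, and was applied to individual power indices by Saari and Sieberg (2001). Nested selection is studied in general by Bernstein, Disser and Gro\ss{} (2017). Their constant guarantee assumes that some member of each group $C$ can be removed at the cost of at most a fraction $1/|C|$ of its value, which fails for the Shapley group value already in unanimity games. We know of no earlier result that classifies the optimal groups or the rankings of this value, or that bounds the loss from nesting.

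Section \ref{notation} fixes the notation and separates three versions of the question. In Section \ref{range} we characterize the range of the group value. Sections \ref{optimal} and \ref{rankings} deal with optimal groups and with complete rankings, and Section \ref{lists} with priority lists. Section \ref{conclusions} contains some final comments. One step in the proof of Theorem \ref{thm-optimal} is given in the Appendix.

\section{Motivation and notation}
\label{notation}

Let $N$ be a set of $n\geq2$ players. A {\em game} is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Inclusions need not be strict, the sizes of $C$, $S$ and $T$ are denoted by $c$, $s$ and $t$, and we write $i$ for $\{i\}$. For $T\neq\emptyset$, the {\em unanimity game} $u_T$ equals $1$ on the coalitions that contain $T$ and $0$ elsewhere. A game is {\em monotonic} if it is nondecreasing, {\em convex} if it is supermodular, and {\em constant-sum} if $v(S)+v(N\setminus S)=v(N)$ for all $S$.

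The Shapley group value of $C\subset N$ is
\begin{align}
\phi^g(C;N,v)&=\sum_{S\subset N\setminus C}\frac{s!\,(n-c-s)!}{(n-c+1)!}\bigl(v(S\cup C)-v(S)\bigr)\notag\\
&=\int_0^1\mathbb E\bigl[v(S_p\cup C)-v(S_p\setminus C)\bigr]\,dp,
\label{integral}
\end{align}
where $S_p$ contains each player independently with probability $p$. The second expression, which follows from the beta integral, is the group version of Owen's (1972) formula. We call $w=\phi^g(\cdot;N,v)$ the {\em valuation} of $v$. On singletons it is the Shapley value, so $\sum_i w(i)=w(N)=v(N)$. By \eqref{integral}, $w$ is monotonic whenever $v$ is, and
\begin{equation}
\phi^g(C;N,u_T)=\begin{cases}\dfrac1{|T\setminus C|+1},&\text{if }C\cap T\neq\emptyset,\\[2mm] 0,&\text{otherwise.}\end{cases}
\label{unanimity}
\end{equation}

A decision maker who does not yet know how many agents she will be able to select may ask for three kinds of report:
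\begin{enumerate}[$(i)$]
\item The {\em optimal group} of each size, that is, the maximizer of $w$ among the groups of that size.
\item The {\em complete ranking} of the groups of size $k$, for each $k$ in a given set of sizes. The tables of Flores, Molina and Tejada (2014) show the top of such rankings.
\item A single {\em priority list} of the players, to be cut off when the budget runs out. Lindelauf, Hamers and Husslage (2013) and Conklin, Powaga and Lipovetsky (2004) obtain such lists from the individual Shapley value.
\end{enumerate}
In the first two cases we ask which reports can occur. In the third we ask how good the report can be.

\section{Valuations: inversion and characterization}
\label{range}

For a function $x:2^N\to\mathbb R$ put $\bar x(C)=x(N\setminus C)$. We say that $x$ is {\em even} if $\bar x=x$, and {\em odd} if $\bar x=-x$. Even and odd functions form orthogonal complements for the standard inner product, each of dimension $2^{n-1}$. We use the usual up and down operators
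$$
Ux(C)=\sum_{i\in C}x(C\setminus i),\qquad Dx(C)=\sum_{j\notin C}x(C\cup j).
$$
They are adjoint, complementation interchanges them, and $(DU-UD)x(C)=(n-2c)x(C)$. We also put
$$
Ax(C)=(n-c+1)x(C)-Dx(C),\qquad Lx(C)=c\,x(C)-Ux(C).
$$
Both operators are triangular with respect to inclusion. Hence $A$ is invertible, and the kernel of $L$ consists of the constant functions. The {\em potential} of a game $w$ (Hart and Mas-Colell, 1989) is the unique game $P$ with $LP=w$.

\begin{theorem}
\label{thm-range}
The valuation $w$ of a game $v$ is the unique solution of
\begin{equation}
w(C)-\sum_{j\notin C}\bigl(w(C\cup j)-w(C)\bigr)=v(C)-v(N\setminus C),\qquad C\subset N.
\label{inversion}
\end{equation}
Moreover, for any game $w$ the following are equivalent: $(i)$ $w$ is a valuation; $(ii)$ $Aw$ is odd; $(iii)$ the potential of $w$ is a constant-sum game.
\end{theorem}

\begin{proof}
Equation \eqref{inversion} says that $Aw=v-\bar v$, so it has a unique solution. By linearity it is enough to check it for $v=u_T$. Put $r=|T\setminus C|$. By \eqref{unanimity}, the left-hand side equals $1$ if $r=0$, it equals $\frac1{r+1}-r\bigl(\frac1r-\frac1{r+1}\bigr)=0$ if $0<r<t$, and it equals $-1$ if $r=t$. These are also the values of the right-hand side.

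Every odd function $h$ equals $v-\bar v$ for the game $v=(h-h(\emptyset))/2$. Thus $(i)$ and $(ii)$ are equivalent. Next, on groups of size $c$,
$$
AL=c(n-c+1)-(n-c+1)U-(c+1)D+DU .
$$
Complementation replaces $c$ by $n-c$ and interchanges $U$ and $D$. This leaves the expression unchanged, because $DU-UD=n-2c=(n-c)(c+1)-c(n-c+1)$. So, if $P$ is the potential of $w$, then $Aw+\overline{Aw}=AL(P+\bar P)$. This vanishes exactly when $P+\bar P$ is constant.
\end{proof}

\begin{remark}
\label{convex}
Adding a multiple of the symmetric game $\sum_Tu_T$ to $v$ changes $w(C)$ by an amount that depends only on $c$. A large multiple makes all Harsanyi dividends positive. Therefore, any comparisons between groups of equal size that occur in some game also occur in a monotonic convex game. By \eqref{inversion}, they occur as well in its dual $S\mapsto v(N)-v(N\setminus S)$, which is a weighted coverage game.
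\end{remark}

The identities that constrain such comparisons are the following.

\begin{definition}
A {\em relation} is a function $y:2^N\to\mathbb R$ that is orthogonal to every valuation and has zero sum over the groups of each size.
\end{definition}

\begin{proposition}
\label{prop-relations}
The relations are the functions
\begin{equation}
y(C)=(n-c+1)g(C)-Ug(C),
\label{y-g}
\end{equation}
where $g$ is even and has zero sum over the groups of each size. For such a relation, the function $z=\bar y$ satisfies
\begin{gather}
z(C)=(c+1)g(C)-Dg(C),\label{z-g}\\
c\,y(C)+Uz(C)=(n-c)z(C)+Dy(C).\label{local}
\end{gather}
\end{proposition}

\begin{proof}
By Theorem \ref{thm-range}$(ii)$, the functions orthogonal to all valuations are those of the form $A^{\top}g$ with $g$ even, which is \eqref{y-g}. Let $G_c$ be the sum of $g$ over size $c$, with $G_{-1}=0$. The sum of $y$ over size $c$ is $(n-c+1)(G_c-G_{c-1})$, and the first assertion follows. Taking complements in \eqref{y-g} gives \eqref{z-g}. By Theorem \ref{thm-range}$(iii)$, $Lh$ is a valuation for every odd $h$. Hence $L^{\top}y=cy-Dy$ is even, which is \eqref{local}.
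\end{proof}

\section{Optimal groups of different sizes}
\label{optimal}

\begin{definition}
A {\em sequence of groups} is a family $(C_0,\dots,C_n)$ of subsets of $N$ with $|C_k|=k$. It is {\em attainable} if there is a game in which $C_k$ is the unique optimal group of size $k$, for every $k$. It is {\em self-complementary} if $C_{n-k}=N\setminus C_k$ for every $k$.
\end{definition}

Self-complementary sequences exist only for odd $n$, because $C_{n/2}$ cannot be its own complement. By Remark \ref{convex}, an attainable sequence is always attained in a monotonic convex game.

\begin{theorem}
\label{thm-optimal}
\begin{enumerate}[$(i)$]
\item No self-complementary sequence is attainable.
\item If $n\geq6$ is even, every sequence of groups is attainable.
\item If $n$ is odd, every sequence with $C_{n-k}\neq N\setminus C_k$ for some $5\leq k\leq n-5$ is attainable.
\item There is an integer $n_0$ such that, for odd $n\geq n_0$, a sequence is attainable if and only if it is not self-complementary.
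\end{enumerate}
\end{theorem}

We prove attainability by duality. By Gordan's theorem of the alternative, the strict inequalities $w(C_c)-w(C)>0$, for $C\neq C_c$, have no solution among the valuations if and only if some nontrivial nonnegative combination of their left-hand sides vanishes on all valuations. Such a combination is a nonzero relation $y$ with
$$
y(C)\leq0\quad\text{whenever }C\neq C_c .
$$
We call it an {\em obstruction} to the sequence. Given an obstruction, we write
$$
z=\bar y,\qquad B_c=N\setminus C_{n-c},\qquad \lambda_c=y(C_c)\geq0 .
$$
The values of $y$ on the other groups of size $c$ add up to $-\lambda_c$. In particular, $y$ vanishes on size $c$ if $\lambda_c=0$. Likewise $z(B_c)=\lambda_{n-c}$, and $z(C)\leq0$ whenever $C\neq B_c$.

\begin{proposition}
\label{prop-spread}
An obstruction cannot have $\lambda_c=\lambda_{n+1-c}=0$ for any $2\leq c\leq n-1$.
\end{proposition}

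\begin{proof}
Suppose it does. Then $y$ vanishes on size $c$ and $z$ on size $c-1$, so \eqref{local} gives $(n-c)z=-Dy$ on size $c$. If $\lambda_{c+1}>0$, some group $E\neq C_{c+1}$ of size $c+1$ has $y(E)<0$. At least $c\geq2$ of its subsets of size $c$ are not contained in $C_{c+1}$. On each of them $Dy<0$, and hence $z>0$. This is impossible, since $z$ is positive on at most one group of each size. Thus $\lambda_{c+1}=0$. It follows that $z$ vanishes on size $c$, that is, $\lambda_{n-c}=0$.

The hypothesis therefore passes from $c$ to $c+1$. By symmetry we may start with $c\leq n+1-c$. We obtain $\lambda_k=0$ for all $k\geq c$ and all $k\leq n+1-c$, so $y=0$, a contradiction.
\end{proof}

The next proposition handles the smallest sizes, where the counting argument used below is too weak. It is proved in the Appendix.

\begin{proposition}
\label{prop-small}
For all sufficiently large $n$, a sequence with $B_k\neq C_k$ for some $k\leq4$ has no obstruction.
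\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm-optimal}]
$(i)$ Add \eqref{inversion} over $C_0,\dots,C_n$. Since $w(C_0)=0$, we get
\begin{equation}
\sum_{c=0}^{n-1}\ \sum_{j\notin C_c}\bigl(w(C_{c+1})-w(C_c\cup j)\bigr)=\sum_{c=0}^n\bigl(v(C_c)-v(N\setminus C_c)\bigr).
\label{telescope}
\end{equation}
For a self-complementary sequence the right-hand side is zero. If the $C_c$ are unique optima, all terms on the left are nonnegative, and those with $c=0$ have a positive sum. So both cannot hold at once.

$(ii)$ and $(iii)$. In case $(ii)$ let $k=n/2$, so that $B_k\neq C_k$ in both cases. Suppose that $y$ is an obstruction, and put
$$
\alpha=z(B_{k-1})=\lambda_{n+1-k},\qquad\beta=y(C_{k+1})=\lambda_{k+1}.
$$
Let $\mathcal F$ be the family of groups of size $k$ that contain $B_{k-1}$, are not contained in $C_{k+1}$, and differ from $B_k$. At most two groups of size $k$ lie between $B_{k-1}$ and $C_{k+1}$, so $|\mathcal F|\geq n-k-2$. We add \eqref{local} over $\mathcal F'=\mathcal F\cup\{C_k\}$ and bound the four resulting sums.
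\begin{itemize}
\item The sum of $y$ is nonnegative, because $C_k\in\mathcal F'$.
\item The sum of $z$ is nonpositive, because $B_k\notin\mathcal F'$.
\item The sum of $Dy$ is at most $\beta$, because $C_{k+1}$ contains at most one member of $\mathcal F'$.
\item The sum of $Uz$ is at least $(|\mathcal F|-2)\alpha$. Indeed, $B_{k-1}$ lies in every member of $\mathcal F$, while any other group of size $k-1$ lies in at most one member of $\mathcal F$, and so in at most two members of $\mathcal F'$.
\end{itemize}
Therefore
\begin{equation}
(|\mathcal F|-2)\,\alpha\leq\beta .
\label{count}
\end{equation}

In case $(iii)$ this gives $(n-k-4)\alpha\leq\beta$. Since $B_{n-k}\neq C_{n-k}$, the same argument at size $n-k$ gives $(k-4)\beta\leq\alpha$. The two coefficients are distinct positive integers, so $\alpha=\beta=0$.

In case $(ii)$ we have $\alpha=\beta$, and $B_{k-1}$ is the complement of $C_{k+1}$, so no group lies between them. If $B_{k-1}\not\subset B_k$, then $|\mathcal F|=k+1$. If $B_{k-1}\subset B_k$, then $|\mathcal F|=k$ and $C_k$ is disjoint from $B_{k-1}$. In this event $C_k$ shares at most one player with each member of $\mathcal F$. As $k-1\geq2$, no subset of $C_k$ of size $k-1$ lies in a member of $\mathcal F$, and the coefficient in \eqref{count} improves to $|\mathcal F|-1$. Either way $(k-1)\alpha\leq\alpha$, and again $\alpha=\beta=0$.

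Now \eqref{local} reduces to $ky=(n-k)z$ on size $k$. Evaluating at $C_k\neq B_k$ gives $\lambda_k=0$. Together with $\lambda_{n+1-k}=0$, this contradicts Proposition \ref{prop-spread}.

$(iv)$ A sequence that is not self-complementary has $B_k\neq C_k$ for some $k<n/2$. Apply $(iii)$ if $k\geq5$, and Proposition \ref{prop-small} otherwise. The converse is $(i)$.
\end{proof}

\begin{example}
Part $(ii)$ fails for $n=4$. Writing groups without braces, the oddness of $Aw$ on pairs gives $w(13)+w(24)=w(14)+w(23)$. Combining this with its oddness at the singletons $1$ and $2$, we find that every valuation satisfies
$$
2\bigl(w(1)-w(2)\bigr)+\bigl(w(23)-w(13)\bigr)+\bigl(w(234)-w(134)\bigr)=0 .
$$
Hence $\{1\}$, $\{2,3\}$ and $\{2,3,4\}$ cannot all be unique optima.
\end{example}

\section{Complete rankings}
\label{rankings}

\begin{definition}
A set of sizes $K\subset\{1,\dots,n-1\}$ is {\em free} if, whenever a strict ranking of the groups of size $k$ is chosen for each $k\in K$, some valuation induces all the chosen rankings.
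\end{definition}

Freeness is governed by the pairing of size $c$ with size $n+1-c$. Given $K$, we say that a size $c\leq(n+1)/2$ is {\em covered} if $K$ contains at least one of $c$ and $n+1-c$, and {\em doubled} if it contains both. Thus, for odd $n$, the size $(n+1)/2$ is doubled as soon as it belongs to $K$.

\begin{theorem}
\label{thm-rankings}
A set $K$ fails to be free if and only if one of the following holds:
\begin{enumerate}[$(i)$]
\item There are sizes $a<b\leq(n+1)/2$ such that $a\in K$, $b$ is doubled, and all sizes between them are covered.
\item $n$ is even, and there is a size $a\leq n/2$ such that all sizes from $a$ to $n/2$ are covered, and $a$ is doubled or is an even element of $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $K$ is free if and only if no nonzero relation is supported on the sizes in $K$. If there is no such relation, then valuations and functions of the size alone together span all functions on the groups with sizes in $K$, so $K$ is free. If $y$ is such a relation, rank the groups of each size in $K$ by decreasing $y$, breaking ties arbitrarily. Any $w$ that induces these rankings satisfies, for $k\in K$,
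$$
2\binom nk\sum_{|C|=k}y(C)w(C)=\sum_{|C|=|C'|=k}\bigl(y(C)-y(C')\bigr)\bigl(w(C)-w(C')\bigr)\geq0,
$$
with strict inequality if $y$ does not vanish on size $k$. So $w$ is not orthogonal to $y$, and is not a valuation.

To find the relations we use Dunkl's decomposition. Put $m=\lfloor n/2\rfloor$. For $0\leq j\leq m$, let $\mathcal H_j$ be the span of the polynomials $(x_{i_1}-x_{i_2})\cdots(x_{i_{2j-1}}-x_{i_{2j}})$ with distinct indices, which we evaluate at indicator vectors of groups. Every function on the groups of size $c$ is uniquely a sum of elements of $\mathcal H_j$, $0\leq j\leq\min(c,n-c)$ (see Filmus and Mossel, 2019, Theorem 3.6 and Lemma 3.7). It is immediate from the products that $H\in\mathcal H_j$ vanishes outside the sizes $j,\dots,n-j$, that $\bar H=(-1)^jH$, that $UH(C)=(c-j)H(C)$, and that $H$ has zero sum on each size if $j\geq1$.

Fix a basis of each $\mathcal H_j$, and expand $g$ in \eqref{y-g} into terms $\gamma(c)H(C)$. Such a term contributes $\bigl((n+1-c)\gamma(c)-(c-j)\gamma(c-1)\bigr)H(C)$ to $y$. By uniqueness of the expansion, $K$ fails to be free exactly when, for some $1\leq j\leq m$, there is a nonzero $\gamma$ on $\{j,\dots,n-j\}$ with $\gamma(n-c)=(-1)^j\gamma(c)$ and
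\begin{equation}
(n+1-c)\gamma(c)=(c-j)\gamma(c-1)\quad\text{for all }c\in\{j,\dots,n-j\}\setminus K,
\label{recurrence}
\end{equation}
where the right-hand side is zero for $c=j$.

Take $\gamma(j),\dots,\gamma(m)$ as the unknowns. For $j<c\leq m$, the equations \eqref{recurrence} for the sizes $c$ and $n+1-c$, when present, read
$$
\gamma(c)=\frac{c-j}{n+1-c}\,\gamma(c-1)\qquad\text{and}\qquad\gamma(c)=\frac{c}{n+1-c-j}\,\gamma(c-1).
$$
The two ratios are positive and distinct. So the pair $\gamma(c-1),\gamma(c)$ must vanish if $c$ is not covered, has a prescribed positive ratio if $c$ is covered but not doubled, and is unconstrained if $c$ is doubled. The only other conditions are at the ends. First, $\gamma(j)=0$ unless $j\in K$. Second, for even $n$, $\gamma(m)=0$ unless $j$ is even. Third, for odd $n$, the equation for size $m+1$ is $(-1)^j(m+1)\gamma(m)=(m+1-j)\gamma(m)$, so $\gamma(m)=0$ unless $m+1\in K$.

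Given a nonzero solution, let $\{a,\dots,b-1\}$ be a maximal interval of $\{j,\dots,m\}$ on which $\gamma$ has no zero. Then $a\in K$, all sizes in the interval are covered, and $a$ is doubled unless $a=j$. If $b\leq m$, or if $b=m+1$ and $n$ is odd, then $b$ is doubled and $(i)$ holds. If $b=m+1$ and $n$ is even, then $j$ is even and $(ii)$ holds.

Conversely, under $(i)$ take $j=a$ and the interval $\{a,\dots,b-1\}$. Under $(ii)$ take the interval $\{a,\dots,m\}$, with $j=a$ if $a$ is even and $j=2$ otherwise; this is possible because size $1$ is never doubled. Put $\gamma(a)=1$, extend $\gamma$ along the interval using the prescribed ratios (arbitrarily where none is prescribed), and put $\gamma=0$ on the rest of $\{j,\dots,m\}$. All the conditions are satisfied.
\end{proof}

\begin{remark}
For $n\geq3$, the set $\{1,\dots,k\}$ is free if and only if $k<n/2$. The sizes above $n/2$ also form a free set, whereas $\{1,2,n-1\}$ never does. With nineteen agents, for instance, the rankings of all sizes up to nine can be chosen independently of each other. Any agreement among them in an application is a feature of the game, and is not imposed by the group value.
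\end{remark}

\section{Application: one priority list for every budget}
\label{lists}

Since optimal groups need not be nested, we now measure the cost of requiring a nested selection. Let $v$ be monotonic with $v(N)>0$, and let $M_k$ be the largest value of a group of size $k$. The {\em loss} of an ordering $i_1,\dots,i_n$ of the players is
$$
\max_{1\leq k\leq n}\frac{M_k}{w(\{i_1,\dots,i_k\})}.
$$
This is the competitive ratio of Bernstein, Disser and Gro\ss{} (2017). Any list that starts with a best individual has loss at most $n$, and the two most natural lists can indeed lose a linear factor.

\begin{example}
Let $n=3r$ with $r\geq4$. Split $N$ into sets $T$ and $R$ of sizes $2r$ and $r$, and take $v=5u_T+u_R$, so that $M_r\geq w(R)=1$. The $r$ players with the highest Shapley values lie in $T$, and as a group they have value $5/(r+1)$. The greedy list, which always adds a player who increases $w$ the most, takes one player from $T$, then one from $R$, and then the rest of $T$. Its first $r$ players have value $5/(r+2)+1/r$. Both lists have loss greater than $n/18$.
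\end{example}

\begin{theorem}
\label{thm-lists}
Every monotonic game with $v(N)>0$ has an ordering with loss at most $\sqrt n+2$. There are monotonic convex games in which every ordering has loss at least $\sqrt n-O(n^{1/4})$.
\end{theorem}

The list will consist of a best individual followed by a suitable optimal group. That group may then be completed one step late, and the following inequality controls the delay.

\begin{proposition}
\label{prop-delay}
Let $v$ be monotonic with $v(N)=1$, and let $i,j_1,j_2$ be distinct members of a group $E$. Then, for every $\varepsilon>0$,
$$
(1+2\varepsilon)\,\frac{w(E\setminus j_1)+w(E\setminus j_2)}2\ \geq\ \varepsilon\,w(E)+w(i)-\varepsilon^2 .
$$
\end{proposition}

\begin{proof}
The game $v$ is the average, over $\theta\in[0,1)$, of the indicator functions of $\{v>\theta\}$. So we may assume that it takes only the values $0$ and $1$. In \eqref{integral} fix $p$, condition on $S=S_p\setminus E$, and put $u(R)=v(S\cup R)$ for $R\subset E$. Let $X$, $Y$ and $Z$ be the conditional expectations that correspond to $\frac12(w(E\setminus j_1)+w(E\setminus j_2))$, to $w(i)$ and to $w(E)$. With $q=\min(p,1-p)$, we claim that
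\begin{equation}
(1+2\varepsilon)X\geq Y+\min(q,\varepsilon)Z .
\label{pointwise}
\end{equation}

If $u$ is constant, both sides vanish. Otherwise $u(\emptyset)=0$, $u(E)=Z=1$, and
$$
2X=\sum_{j\in\{j_1,j_2\}}\Bigl(p\bigl(1-u(j)\bigr)+(1-p)\,u(E\setminus j)\Bigr).
$$
Replacing $u$ by $R\mapsto1-u(E\setminus R)$ and $p$ by $1-p$ changes neither $X$ nor $Y$. So we may assume that $p=q\leq\frac12$. Two cases are possible:
\begin{enumerate}[a)]
\item $u(E\setminus j)=1$ for one of the two players, say $j_1$. Since $u(E\setminus j_2)\geq u(j_1)$, we get $2X\geq(1-p)+p(1-u(j_1))+(1-p)u(j_1)\geq1$. Also $X\geq Y$ by monotonicity, because $i$ belongs to both $E\setminus j_1$ and $E\setminus j_2$. Hence $(1+2\varepsilon)X\geq Y+\varepsilon$.
\item $u(E\setminus j_1)=u(E\setminus j_2)=0$. Then $u(R)=1$ requires $j_1,j_2\in R$, so $X=p$ and $Y\leq p^2$. It remains to see that $p+2\varepsilon p\geq p^2+\min(p,\varepsilon)$. This is clear for $p\leq\varepsilon$. For $p>\varepsilon$, the difference of the two sides is $(p-\varepsilon)(1-p)+\varepsilon p\geq0$.
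\end{enumerate}

Since $Z\in\{0,1\}$, we have $\min(q,\varepsilon)Z\geq\varepsilon Z-\max(\varepsilon-q,0)$. Moreover $\int_0^1\max(\varepsilon-q,0)\,dp\leq\varepsilon^2$. Averaging \eqref{pointwise} over $S$ and $p$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lists}]
Normalize $v(N)=1$ and put $\varepsilon=n^{-1/2}$. Let $i$ be a best individual, so that $w(i)\geq\varepsilon^2$. Let $k$ be the least size with $M_k\geq\varepsilon$, and let $C$ be an optimal group of size $k$, with $C=\{i\}$ if $k=1$. List $i$ first, then the other members of $E=C\cup i$, and then the remaining players.

At a size below $k$ the initial segment has value at least $\varepsilon^2$, and the optimum is less than $\varepsilon$. At a size $|E|$ or more the segment has value at least $\varepsilon$, and the optimum is at most $1$. In both cases the ratio is at most $\sqrt n$. This covers all sizes unless $i\notin C$, in which case $k\geq2$ and only size $k$ remains. Choose distinct $j_1,j_2\in C$. By Proposition \ref{prop-delay}, one of them, $j$, satisfies
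$$
w(E\setminus j)\geq\frac{\varepsilon}{1+2\varepsilon}\,w(E)\geq\frac{M_k}{\sqrt n+2}.
$$
Placing $j$ last among the members of $E$ proves the upper bound.

For the lower bound let $n$ be large and $r=\lceil n^{3/4}\rceil$. Split $N$ into sets $T$ and $R$ of sizes $n-r$ and $r$, and take $v=u_T+\varepsilon u_R$. Then $M_r\geq\varepsilon$ and $M_{n-r}\geq1$. Consider any ordering. If its first $r$ players include at most $r/2$ members of $R$, then by \eqref{unanimity} their value is at most
$$
\frac1{n-2r+1}+\frac{2\varepsilon}r=\bigl(1+O(n^{-1/4})\bigr)\varepsilon^2 .
$$
Otherwise its first $n-r$ players miss more than $r/2$ members of $T$, and their value is at most $2/r+\varepsilon=(1+O(n^{-1/4}))\varepsilon$. In both cases the loss is at least $\sqrt n-O(n^{1/4})$.
\end{proof}

\section{Conclusions}
\label{conclusions}

It was known that the best group need not consist of the best individuals. We have seen that, for even $n\geq6$ and for large odd $n$, the only general restriction on the unique optima is the one that follows from identity \eqref{telescope}, even among convex games. Complete rankings are more constrained, and Theorem \ref{thm-rankings} identifies the sets of sizes where constraints appear. In monotonic games a single priority list can serve every budget with a loss of at most $\sqrt n+2$, whereas the Shapley ranking and the greedy list may lose a factor of order $n$.

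The threshold $n_0$ in Theorem \ref{thm-optimal}$(iv)$ comes from a compactness argument, and we have not computed it. For odd $n<n_0$ we leave undecided the sequences in which complementarity fails, but only at sizes $k\leq4$ and $k\geq n-4$. We also do not know which sequences are attainable within connectivity games.

\section*{Appendix}

Here we prove Proposition \ref{prop-small}. Suppose that, for infinitely many $n$, there is a sequence with $B_k\neq C_k$ for some $1\leq k\leq4$ that has an obstruction $y$. After relabeling the players and passing to a subsequence, we may assume that $k$ and the groups $B_c$, $C_c$ with $c\leq7$ do not depend on $n$. Let $W$ be the union of these groups.

\medskip
\noindent{\bf The limit system.} Let $g$ be as in Proposition \ref{prop-relations}. For $T\subset W$ and $0\leq c\leq7$ put
$$
g_c(T)=\sum_{|C|=c,\ C\cap W=T}g(C),
$$
which is zero for $t>c$. These numbers are not all zero. Otherwise \eqref{y-g} and \eqref{z-g} would give $\lambda_2=y(C_2)=0$ and $\lambda_{n-1}=z(B_1)=0$, against Proposition \ref{prop-spread}. We scale $y$ so that $\max|g_c(T)|=1$.

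If $T\neq C_c$ and $t\leq c$, with $c\geq1$, then adding \eqref{y-g} over the groups of size $c$ with $C\cap W=T$ gives
$$
(n-c+1)g_c(T)\leq(n-|W|-c+1+t)\,g_{c-1}(T)+\sum_{i\in T}g_{c-1}(T\setminus i).
$$
Divide by $n$, and pass to a subsequence along which all the $g_c(T)$ converge. From now on $g_c(T)$ denotes the limit. The limits are not all zero, and they satisfy
\begin{align}
&g_c(T)\leq g_{c-1}(T) &&(1\leq c\leq7,\ T\neq C_c),\label{A1}\\
&(c+1)g_c(T)\leq(c+1-t)g_{c+1}(T)+\sum_{j\in W\setminus T}g_{c+1}(T\cup j) &&(t\leq c\leq6,\ T\neq B_c),\label{A2}\\
&\sum_{T\subset W}g_c(T)=0 &&(0\leq c\leq7).\label{A3}
\end{align}
Inequality \eqref{A2} is obtained by adding \eqref{z-g} in the same way, and \eqref{A3} holds because $g$ has zero sum on each size. We will show that this system has only the zero solution.

By \eqref{A1}, $g_c(T)$ is nonincreasing in $c$ for $c\geq t$. It is nonpositive unless $T=C_t$ with $t\geq1$; for $T=\emptyset$ note that $g_0(\emptyset)=0$. Using $g_{c+1}(T)\leq g_c(T)$ in \eqref{A2}, we get
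\begin{equation}
t\,g_c(T)\leq\sum_{j\in W\setminus T}g_{c+1}(T\cup j)\qquad(t\leq c\leq6,\ T\neq B_c).
\label{A4}
\end{equation}
Define the nonnegative numbers
$$
e_t=\max\bigl(g_{t+1}(C_t),0\bigr)\quad(1\leq t\leq6),\qquad\mu=-g_7(\emptyset),\qquad\sigma=\mu+e_1 .
$$
Thus $g_c(C_t)\leq e_t$ for $c>t$. Taking $T=C_t$ and $c=t+1$ in \eqref{A4} gives
\begin{equation}
t\,e_t\leq e_{t+1}\qquad(1\leq t\leq5).
\label{A5}
\end{equation}

\medskip
\noindent{\bf Bounding the positive terms.} For $i\in W$, let $\tau_t(i)$ be the sum of $g_7(T)$ over the sets $T$ of size $t$ that contain $i$. By \eqref{A4} with $c=6$, and since $g_7(T)\leq g_6(T)$,
$$
t\,g_7(T)\leq\sum_{j\in W\setminus T}g_7(T\cup j)\qquad(t\leq5).
$$
For $T=\emptyset$ this says that $\sum_i\tau_1(i)\geq0$. Adding over the sets of size $t$ that contain $i$ gives $t\,\tau_t(i)\leq t\,\tau_{t+1}(i)$. Hence $\tau_1(i)\leq\tau_t(i)$ for $1\leq t\leq6$, and summing over $i$,
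\begin{equation}
\sum_{|T|=t}g_7(T)\geq0\qquad(1\leq t\leq6).
\label{A6}
\end{equation}
At most one of the numbers $\tau_1(i)$ is positive, and it does not exceed $e_1$. Their total is nonnegative, so any partial sum of them is at least $-e_1$. Therefore, for $1\leq t\leq6$,
\begin{equation}
-e_1\leq\sum_{i\in W\setminus C_t}\tau_t(i)=\sum_{|T|=t}|T\setminus C_t|\,g_7(T)\leq\sum_{|T|=t,\ T\neq C_t}g_7(T).
\label{A7}
\end{equation}
Now fix $1\leq c\leq6$, and use $g_c(T)\geq g_7(T)$ in \eqref{A3} for all $T\neq C_c$ with $t\leq c$. The empty set contributes at least $-\mu$, each size $1\leq t<c$ at least $0$ by \eqref{A6}, and the sets of size $c$ other than $C_c$ at least $-e_1$ by \eqref{A7}. So
\begin{equation}
g_c(C_c)\leq\sigma\qquad(1\leq c\leq6).
\label{A8}
\end{equation}
In particular $e_6\leq\sigma$, and \eqref{A5} yields $e_t\leq(t-1)!\,\sigma/120$ for $1\leq t\leq6$.

\medskip
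\noindent{\bf Using $B_k\neq C_k$.} For $T=\emptyset$ and $1\leq c\leq6$, inequality \eqref{A2} gives $g_c(\emptyset)\leq g_{c+1}(\emptyset)+e_1/(c+1)$. Hence
$$
g_k(\emptyset)\leq-\mu+2e_1=-\sigma+3e_1 .
$$
Since $C_k\neq B_k$, we may also apply \eqref{A2} with $T=C_k$ and $c=k$. By \eqref{A8}, this gives $(k+1)g_k(C_k)\leq e_k+\sigma$, so $g_k(C_k)\leq e_k+\sigma/2$. Then \eqref{A3} at $c=k$ implies
$$
0\leq g_k(\emptyset)+\sum_{t=1}^{k-1}e_t+g_k(C_k)\leq-\frac\sigma2+3e_1+\sum_{t=1}^4e_t\leq-\frac\sigma2+\frac{13\sigma}{120}.
$$
Thus $\sigma=0$.

\medskip
\noindent{\bf End of the proof.} By \eqref{A8} and \eqref{A1}, every $g_c(T)$ with $t\leq6$ is now nonpositive. So $g_c=0$ for $c\leq6$, by \eqref{A3}. Also $g_7(T)=0$ for $t\leq6$, by \eqref{A6} and $\mu=0$. Since the limits are not all zero, \eqref{A3} provides a set $E\neq C_7$ of size $7$ with $g_7(E)<0$. At least six of its subsets of size $6$ are not contained in $C_7$, so one of these, $T$, differs from $B_6$. Then \eqref{A4} gives
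$$
0=6\,g_6(T)\leq\sum_{j\in W\setminus T}g_7(T\cup j)\leq g_7(E)<0,
$$
a contradiction. \hfill$\Box$

\section*{References}
{\small
\begin{description}
\item Becker, R., D'Angelo, G. and Gilbert, H. (2020). Maximizing influence-based group Shapley centrality. arXiv:2003.07966.
\item Bernstein, A., Disser, Y. and Gro\ss, M. (2017). General bounds for incremental maximization. arXiv:1705.10253.
\item Conklin, M., Powaga, K. and Lipovetsky, S. (2004). Customer satisfaction analysis: identification of key drivers. {\em European Journal of Operational Research} 154.
\item Filmus, Y. and Mossel, E. (2019). Harmonicity and invariance on slices of the Boolean cube. arXiv:1507.02713.
\item Flores, R., Molina, E. and Tejada, J. (2014). The Shapley group value. arXiv:1412.5429.
\item Hart, S. and Mas-Colell, A. (1989). Potential, value, and consistency. {\em Econometrica} 57.
\item K\k{e}pczy\'nski, P. and Skibski, O. (2025). Sequential elimination and Union Shapley value for group assessment in coalitional games. arXiv:2505.21122.
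\item Lindelauf, R., Hamers, H. and Husslage, B. (2013). Cooperative game theoretic centrality analysis of terrorist networks: the cases of Jemaah Islamiyah and Al Qaeda. {\em European Journal of Operational Research} 229.
\item Marichal, J.-L., Kojadinovic, I. and Fujimoto, K. (2007). Axiomatic characterizations of generalized values. {\em Discrete Applied Mathematics} 155.
\item Marichal, J.-L. and Mathonet, P. (2014). Influence and interaction indexes for pseudo-Boolean functions: a unified least squares approach. arXiv:1201.3543.
\item Owen, G. (1972). Multilinear extensions of games. {\em Management Science} 18.
\item Saari, D.G. (1989). A dictionary for voting paradoxes. {\em Journal of Economic Theory} 48.
\item Saari, D.G. and Sieberg, K.K. (2001). Some surprising properties of power indices. {\em Games and Economic Behavior} 36.
\item Shapley, L.S. (1953). A value for $n$-person games. In {\em Contributions to the Theory of Games II}. Princeton University Press.
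\end{description}
}

\end{document}
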